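# Partially Greedy Bases and the Failure of Duality in Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $1<p<2$ we construct a superreflexive real Banach space $X$, with $X$ and $X^*$ of type $p$, which has a partially greedy Schauder basis although $X^*$ has no quasi-greedy Markushevich basis. In particular, $X$ has no almost greedy basis. A second space of the same kind has a quasi-greedy Schauder basis but no partially greedy basis. Both results follow from a rigidity theorem for the quasi-greedy bases of these spaces and their duals.

## 1. Introduction

In this paper a *basis* of a real Banach space is a bounded sequence $(f_n)$ with dense linear span whose biorthogonal functionals $(f_n^*)$ are uniformly bounded and separate points. We say *Schauder basis* when the partial sum operators are also uniformly bounded. For a finite set $A$ put $P_Ah=\sum_{n\in A}f_n^*(h)f_n$. The set $A$ is *greedy* for $h$ if $|f_n^*(h)|\ge|f_{n'}^*(h)|$ whenever $n\in A$ and $n'\notin A$. The Thresholding Greedy Algorithm approximates $h$ by $G_m(h)=P_Ah$, where $A$ is a greedy set with $m$ elements.

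Following Konyagin and Temlyakov [15], a basis is *greedy* if $G_m(h)$ is a best $m$-term approximation up to a constant, and *quasi-greedy* if $\|P_Ah\|\le K\|h\|$ for all greedy sets $A$. Dilworth, Kalton, Kutzarova, and Temlyakov [7] placed two notions between these, both given by the inequality
$$\|h-G_m(h)\|\le C\|h-P_Bh\|.$$
A basis is *almost greedy* if this holds whenever $|B|=m$. A Schauder basis is *partially greedy* if it holds for $B=\{1,\dots,m\}$. They proved that almost greedy means quasi-greedy and *democratic*, that is,
$$\Big\|\sum_{n\in A}f_n\Big\|\le C\Big\|\sum_{n\in B}f_n\Big\|,\qquad |A|\le|B|.$$
Likewise, partially greedy means quasi-greedy and *conservative*, where the last inequality is required only when $A<B$, i.e., $\max A<\min B$. For Schauder bases,
$$\text{greedy}\Rightarrow\text{almost greedy}\Rightarrow\text{partially greedy}\Rightarrow\text{quasi-greedy}.\tag{1.1}$$

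The duality theorem of [7] says that, in a space with nontrivial type, the first two properties pass to the dual basis. This leaves two questions about the spaces themselves. If $X$ has a basis with one of the last two properties, does $X^*$ have one? And can the basis of $X$ be replaced by an almost greedy one?

A change of basis often achieves a great deal. Every space with a Schauder basis that contains a complemented superreflexive subspace with a subsymmetric basis has an almost greedy basis [6], [2]. So examples of individual bases with bad duals, such as that of [8], do not settle these questions. The known obstructions for spaces include the $\mathcal L_\infty$-spaces other than $c_0$, which have no quasi-greedy basis, and the original Tsirelson space, which has an unconditional basis but no almost greedy one [6]. These spaces have trivial type. See [4] for a survey.

We show that both questions have negative answers in superreflexive spaces.

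**Theorem 1.1.** *Let $1<p<2$. There is a superreflexive space $X$, with $X$ and $X^*$ of type $p$, such that $X$ has a partially greedy Schauder basis and $X^*$ has no quasi-greedy basis. The space $X$ has no almost greedy basis.*

**Theorem 1.2.** *Let $1<p<2$. There is a superreflexive space $X$, with $X$ and $X^*$ of type $p$, such that $X$ has a quasi-greedy Schauder basis and no quasi-greedy basis of $X$ is conservative. In particular, $X$ has no partially greedy basis.*

One cannot take $p=2$, since $X$ would then be a Hilbert space by Kwapień's theorem. Recall also that $\ell_2\oplus\ell_q$, $2<q<\infty$, has an almost greedy basis but no greedy basis (see [4]). Together with [7], this gives the full picture for the four notions in (1.1).

**Corollary 1.3.** *The classes of superreflexive spaces having, respectively, a greedy, an almost greedy, a partially greedy, and a quasi-greedy Schauder basis are all different. The first two are closed under duality and the last two are not.*

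Section 2 contains general facts about quasi-greedy bases. In Section 3 we construct a class of spaces, combining a diagonal construction in the style of [5] with the twisted sums of Kalton and Peck [14]. Section 4 shows that the vectors of a quasi-greedy basis of such a space are almost sparse. In Section 5 we prove the rigidity theorem: for suitable parameters, every quasi-greedy basis of $X$ or $X^*$ has a large entry at each remote position of the canonical basis. The proof adapts the coding of Maurey and Rosenthal [17], and the idea of forcing operators to be nearly scalar comes from Gowers and Maurey [11]. Rigidity means that finite-dimensional defects of the canonical basis survive every change of basis, and in Section 6 we insert the defects needed for the two theorems.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the parameter $k$ of Section 3 and on the space and basis under discussion. We fix a free ultrafilter $\mathcal U$ on $\mathbf N$. Limits in $j$ are taken along $\mathcal U$, and "most $j$" means all $j$ in some member of $\mathcal U$.

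## 2. Quasi-Greedy Bases of Superreflexive Spaces

In this section $(f_n)$ is a quasi-greedy basis, with constant $K$, of a superreflexive space $E$. For $h\in E$, finite sets $A$, and scalars $c_n$,
$$\min_{n\in A}|f_n^*(h)|\,\Big\|\sum_{n\in A}c_nf_n\Big\|\lesssim\max_{n\in A}|c_n|\,\|h\|.\tag{2.1}$$
This follows from Lemmas 2.1 and 2.2 of [7], which go back to [18] and make no use of partial sums.

**Lemma 2.1.** *There are $C,c$ such that, if $h\in E$ and $h^*\in E^*$ have norm at most one and $0<\eta<1$, then at most $C\eta^{-c}$ indices $n$ satisfy $|f_n^*(h)|>\eta$ or $|h^*(f_n)|>\eta$. In particular, $(f_n)$ and $(f_n^*)$ are weakly null.*

**Proof.** The space $E$ has some type $a>1$ and some cotype $b<\infty$. By (2.1) the norms $\|\sum_A\pm f_n\|$ are mutually comparable, so $|A|^{1/b}\lesssim\|\sum_A\pm f_n\|\lesssim|A|^{1/a}$. If $|f_n^*(h)|>\eta$ on $A$, then $\eta|A|^{1/b}\lesssim1$ by (2.1). If $|h^*(f_n)|>\eta$ on $A$, then $\eta|A|\lesssim|A|^{1/a}$. ■

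For a bounded sequence $z=(z_j)$ put
$$\Phi_n(z)=\lim_{j_1}\cdots\lim_{j_n}\|z_{j_1}+\dots+z_{j_n}\|.$$
For bounded sequences $z$ in $E$ and $z^*$ in $E^*$ put $\langle z^*,z\rangle=\lim_jz_j^*(z_j)$. If both are weakly null, cross terms disappear in the iterated limit, and so
$$n|\langle z^*,z\rangle|\le\Phi_n(z^*)\Phi_n(z).\tag{2.2}$$

The next lemma uses the averaging argument for subsymmetric bases (cf. [16, Section 3.a]).

**Lemma 2.2.** $\Phi_n((f_j))\,\Phi_n((f_j^*))\lesssim n$.

**Proof.** For $a\in\mathbf R^n$ let $[a]=\lim_{j_1}\cdots\lim_{j_n}\|\sum a_if_{j_i}^*\|$, and put $\Phi=\Phi_n((f^*_j))$. This is the norm of a spreading model of a weakly null sequence. It is unchanged when the entries of $a$ are moved without changing their order, and it does not increase when entries are replaced by zero. Hence each cyclic shift of $a$ has norm at most $2[a]$. Averaging the shifts gives $|\sum a_i|\le(2n/\Phi)[a]$.

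By compactness, the tuples $(j_1,\dots,j_n)$ in the iterated limit may be assumed to satisfy
$$\Big|\sum a_i\Big|\le\frac{3n}{\Phi}\Big\|\sum a_if^*_{j_i}\Big\|,\qquad a\in\mathbf R^n.$$
The Hahn–Banach theorem and reflexivity give $h\in E$ with $\|h\|\le3n/\Phi$ and $f_{j_i}^*(h)=1$ for all $i$. Now apply (2.1). ■

Let $T_th$ be the projection of $h$ onto $\{n:|f_n^*(h)|>t\}$. For $L\in\mathbf N$ define
$$\Theta_Lh=\frac1L\int_{e^{-L}}^1T_th\,\frac{dt}t=\sum_n\psi_L(f_n^*(h))f_n,$$
where $\psi_L(a)=a\min\{1,L^{-1}\log^+(e^L|a|)\}$. These maps are nearly linear.

**Lemma 2.3.**

(1) $\|\Theta_Lh\|\le K\|h\|$ *and* $\|\Theta_L(ah)-a\Theta_Lh\|\le2KL^{-1}\big|a\log|a|\big|\,\|h\|$.

(2) $\|\Theta_L(h+h')-\Theta_Lh-\Theta_Lh'\|\le\varepsilon_L(\|h\|+\|h'\|)$, *where* $\varepsilon_L\to0$.

(3) *If $(h_j)$ is bounded and weakly null, then so is $(\Theta_Lh_j)$, and for each $h$,*
$$\lim_j\|\Theta_L(h+h_j)-\Theta_Lh-\Theta_Lh_j\|=0.$$

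**Proof.** Part (1) follows from $\|T_th\|\le K\|h\|$ and $T_t(ah)=aT_{t/|a|}h$.

For (2), let $M_n$ be the largest modulus of the $n$th coefficients of $h$, $h'$, and $h+h'$. The $n$th coefficient of $T_t(h+h')-T_th-T_th'$ has modulus at most $3t$ and vanishes if $t\ge M_n$. So the vector in (2) has $n$th coefficient at most $3L^{-1}\min(1,M_n)$ in modulus, and zero if $M_n\le e^{-L}$. Split the indices according to which vector attains $M_n$. By convexity, it suffices to show that
$$g=\sum_{|f_n^*(h)|>e^{-L}}\pm\min(1,|f_n^*(h)|)f_n$$
has norm $o(L)\|h\|$, uniformly in $h$ and the signs.

We use the argument of [3]. Write $g=g_0+\dots+g_L$, where $g_0$ collects the terms with $|f_n^*(h)|>1$ and $g_d$ those with $e^{-d}<|f_n^*(h)|\le e^{1-d}$. By (2.1), $\|g_d\|\lesssim\|h\|$. By [9] we may suppose that $E$ is uniformly convex. If $u,u'$ are the sums of the $g_d$ over two adjacent intervals, then $u$ is a greedy projection of $u-u'$. Thus $(K+1)\|u-u'\|\ge\max(\|u\|,\|u'\|)$, and hence $\|u+u'\|\le c\max(\|u\|,\|u'\|)$ for a fixed $c\in(1,2)$. Repeated halving gives $\|g\|\lesssim L^{\log_2c}\|h\|$.

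For (3), Lemma 2.1 shows that all the vectors $\Theta_Lh_j$ and $\Theta_L(h+h_j)$ have boundedly many nonzero coefficients. The support of $\Theta_Lh_j$ tends to infinity, which gives the first assertion. Since $\psi_L$ is Lipschitz and $\psi_L(0)=0$, the $n$th coefficient of the difference in (3) is $O(\min(|f_n^*(h)|,|f_n^*(h_j)|))$. This tends to zero uniformly in $n$. ■

## 3. A Class of Spaces with Quasi-Greedy Bases

Fix an integer $k\ge5$ and put
$$\frac1q=\frac12-\frac1k,\qquad N_l=4^{kl},\qquad t_l=2^{-(k-1)l}.$$
Then
$$t_lN_l^{1/2}=2^l,\qquad t_lN_l^{1/q}=2^{-l}.\tag{3.1}$$

A space in our class is determined by a sequence of *windows*. The $s$th window consists of a *size* $m=m_s\in\mathbf N$, a *weight* $\omega_s:\mathbf N\to[1,2^{(k+1)m}]$, and a family $\mathcal K_s$ described below. Set $b_0=0$, $b_s=b_{s-1}+(2k+3)m$, and $I_s=(b_{s-1},b_s]\cap\mathbf N$. We call the members of $I_s$ the *levels* of the window. When the window is understood, we write
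$$l_d=b_{s-1}+(k+1)m+d,\qquad 0\le d\le m.$$

For $l\in I_s$ let $\mu_l=\min(\omega_s,2^{l-b_{s-1}},2^{b_s-l})$. We regard weights as measures on $\mathbf N$. Note that $\mu_{l_d}=\omega_s$, $\mu_{b_s}=1$, and $\frac12\mu_l\le\mu_{l+1}\le2\mu_l$. For real or complex sequences define
$$\alpha_l(w)=2^{-l}\|w\|_{\ell_2(\mu_l)},\qquad\beta_l(w)=2^l\|w\|_{\ell_q(\mu_l)},$$
$$|w|_l=\inf\{(\alpha_l(w')^2+\beta_l(w'')^2)^{1/2}:w=w'+w''\}.$$
Each $|\cdot|_l$ is an equivalent lattice norm on $\ell_q$, and
$$\alpha_{l+1}\le2^{-1/2}\alpha_l,\qquad\beta_l\le2^{-1/2}\beta_{l+1},\qquad|w|_l\le3|w|_{l+1}.\tag{3.2}$$

The point of the next lemma is that the threshold does not depend on the weight.

**Lemma 3.1.** *Suppose $|w|_l\le R$, $t=Rt_l>0$, and $\{|w|>t\}\subset A\subset\{|w|\ge t\}$. Then $\alpha_l(w1_A)+\beta_l(w1_{A^c})\lesssim R$.*

**Proof.** Assume $R=1$ and write $w=w'+w''$ with $\alpha_l(w'),\beta_l(w'')\le2$. At each point either $|w'|$ or $|w''|$ is at least $|w|/2$. Hence
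$$|w|^2\le4|w'|^2+2^qt^{2-q}|w''|^q\ \text{ on }A,\qquad|w|^q\le2^q|w''|^q+4t^{q-2}|w'|^2\ \text{ on }A^c.$$
Integrate with respect to $\mu_l$, and note that $t^{2-q}2^{-lq}=4^l$ by (3.1). ■

In the $s$th window, a *$d$-set* is a set $A$ on which $\omega_s$ is constant and for which $\omega_s(A)=N_{l_d}$. For such a set put
$$u_{d,A}=t_{l_d}1_A,\qquad u^*_{d,A}=(t_{l_d}|A|)^{-1}1_A.$$
Hölder's inequality and (3.1) give
$$|u^*_{d,A}(w)|\le2|w|_{l_d}.\tag{3.3}$$
The family $\mathcal K_s$ may be any set, possibly empty, of $m$-tuples $(h_1,\dots,h_m)$ of finitely supported real sequences such that $|h_d(w)|\le4|w|_{l_d}$ for all $w$.

Let $S_v$ denote restriction to $[1,v]$. For tuples $\mathbf w=(w_l)_{l\in I_s}$ in complex $\ell_q$ put
$$\|\mathbf w\|_{s,0}=\Big(\sum_{l\in I_s}|w_l|_l^2\Big)^{1/2},\qquad\|\mathbf w\|_{s,1}=\max\Big\{\|\mathbf w\|_{s,0},\ \sup\Big|\sum_{d\le M}h_d(S_vw_{l_d})\Big|\Big\}.$$
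The supremum is over $(h_d)\in\mathcal K_s$, $M\le m$, and $v\in\mathbf N$. Let $\|\cdot\|_s$ be obtained from these two norms by complex interpolation with parameter $2/k$. It lies between them. Let $V_s$ be the space of real tuples with this norm, and let $W=(\sum\oplus V_s)_2$.

Consider the map $(x,y)\mapsto2^{-1/2}(x+y,x-y)$ on $E\oplus_2E$. Its norm is one if $E$ is a Hilbert space, and is always at most $2^{1/2}$. By interpolation it is at most $2^{1/k}$ for $E=\ell_q(\mu_l)$. Such bounds pass to $\ell_2$-sums, subspaces, quotients, and duals, so this one holds for $\|\cdot\|_{s,0}$. Interpolating again gives the bound $2^{2/k}<2^{1/2}$ for $W$ and $W^*$. Thus $W$ is uniformly nonsquare, and hence superreflexive [12]. Iterating the bound shows that the type 2 constants of $W$ and $W^*$ on $n$ vectors are $O(n^{2/k})$. So both spaces have type $p$ whenever
$$1/p>1/2+2/k.\tag{3.4}$$

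We now twist $W$ as in [14]. For $\mathbf w=(\mathbf w_s)\in W$ let
$$\Omega\mathbf w=\big(\mathbf w_s\log(\|\mathbf w\|/\|\mathbf w_s\|_s)\big)_s,$$
with zero entries left as zero. In any normed space, $\kappa(a)=a\log\|a\|$ satisfies $\|\kappa(a)-a\log R\|\le R$ whenever $\|a\|\le R$. Since $\Omega\mathbf w=\kappa(\mathbf w)-(\kappa(\mathbf w_s))_s$, it follows that
$$\|\Omega(\mathbf w+\mathbf w')-\Omega\mathbf w-\Omega\mathbf w'\|\le6(\|\mathbf w\|+\|\mathbf w'\|),\qquad\|\Omega P\mathbf w-P\Omega\mathbf w\|\le2\|\mathbf w\|,\tag{3.5}$$
for every direct sum $P$ of contractions of the spaces $V_s$.

Let $Z$ consist of the pairs $(\mathbf y,\mathbf w)\in(\prod V_s)\times W$ for which
$$\|(\mathbf y,\mathbf w)\|_\Omega=\|\mathbf y-\Omega\mathbf w\|+\|\mathbf w\|<\infty.$$
This is a quasi-Banach space with a subspace and corresponding quotient both isomorphic to $W$. We use two three-space theorems. First, a quasi-Banach space is normable if a subspace and the corresponding quotient are Banach spaces with nontrivial type [13]. We therefore fix a norm on $Z$ equivalent to $\|\cdot\|_\Omega$. Second, if a subspace of a Banach space and the corresponding quotient are superreflexive and of type $p$, then the space is superreflexive and has every type less than $p$ [10]. Hence $Z$ is superreflexive, and $Z$ and $Z^*$ have type $p$ under (3.4).

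Let $\Pi_l$ be the projection that retains the levels up to $l$, and let $S_v$ act at every level. Both are contractions for $\|\cdot\|_{s,0}$ and $\|\cdot\|_{s,1}$. By interpolation and (3.5), they are uniformly bounded on $Z$. Since $\Omega$ vanishes on vectors supported in a single window, we obtain
$$\sup_l(|y_l|_l+|w_l|_l)\lesssim\|(\mathbf y,\mathbf w)\|\lesssim\sum_l(|y_l|_l+|w_l|_l).\tag{3.6}$$

Finally, let $\Gamma=\mathbf N\times\{0,1\}$, ordered lexicographically. Write $\zeta\in c_{00}(\Gamma)$ as a pair $(y,w)$ of sequences, and put $|\zeta|_l=|y|_l+|w|_l$, and similarly for $\alpha_l$ and $\beta_l$. Let $J\zeta\in Z$ have the entry $(y,w)$ at every level. We define $X$ to be the completion of $c_{00}(\Gamma)$ under $\|\zeta\|=\|J\zeta\|$. By (3.2) and (3.6), for every $l$,
$$|\zeta|_l\lesssim\|\zeta\|\lesssim\alpha_l(\zeta)+\beta_l(\zeta).\tag{3.7}$$

**Proposition 3.2.** *The space $X$ is superreflexive, and $X$ and $X^*$ have type $p$ under (3.4). The unit vectors $(e_\gamma)_{\gamma\in\Gamma}$ form a quasi-greedy Schauder basis of $X$. If every $\omega_s$ is nondecreasing, this basis is partially greedy.*

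**Proof.** The first assertion holds because $X$ is a subspace of $Z$. By (3.7) with $l=1$, the unit vectors and coordinate functionals are bounded. The operators $S_v$ are uniformly bounded, so we have a Schauder basis.

Let $\zeta\in c_{00}(\Gamma)$ have norm one, let $A$ be greedy for $\zeta$, and let $t=\min_A|\zeta|$. We may assume $t>0$. Fix $C$, independent of $\zeta$, that bounds $\|\zeta\|_\infty$ and all $|\zeta|_l$. Choose $l\ge1$ with $Ct_l<t\le Ct_{l-1}$. By Lemma 3.1,
$$\alpha_l(P_A\zeta)+\beta_l(\zeta-P_A\zeta)\lesssim1.$$
The vector $JP_A\zeta-\Pi_lJ\zeta$ has the entry $P_A\zeta-\zeta$ at levels up to $l$ and $P_A\zeta$ at later levels. Its norm is $\lesssim1$ by (3.2) and (3.6). Hence $\|P_A\zeta\|\lesssim1$.

For finite $A\subset\Gamma$ put $\mu_l(A)=\sum_{(\sigma,\iota)\in A}\mu_l(\sigma)$. In any splitting of $1_A$, one summand has modulus at least $1/2$ on a set of half this measure. Therefore
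$$|1_A|_l\asymp\min\{2^{-l}\mu_l(A)^{1/2},\,2^l\mu_l(A)^{1/q}\}.$$
The first expression decreases geometrically in $l$ and the second increases geometrically. So the sum of these minima is comparable to their supremum, and by (3.6) to $\|1_A\|$. If the weights are nondecreasing, $A<B$, and $|A|\le|B|$, then $\mu_l(A)\le\mu_l(B)$ for all $l$. The basis is thus conservative, and hence partially greedy by [7, Theorem 3.4]. ■

The map $D(y,w)=(w,0)$ is bounded on $X$ and on $Z$, and $D^2=0$.

**Lemma 3.3.** *For each $w\in c_{00}$ there is $y\in c_{00}$ with $\|(y,w)\|\lesssim\|(w,0)\|$.*

**Proof.** Assume $w\ne0$. Let $\|w\|_s$ be the norm of the constant tuple in $V_s$. Put $R=(\sum\|w\|_s^2)^{1/2}\asymp\|(w,0)\|$ and $\lambda_s=\log(R/\|w\|_s)$. We need $y$ with $\sum_s\|y-\lambda_sw\|_s^2\lesssim R^2$.

Put $R_i=|w|_{b_i}$. Lemma 3.1 gives $w=w_i'+w_i''$ with $\alpha_{b_i}(w_i')+\beta_{b_i}(w_i'')\lesssim R_i$, and $w_i''=0$ for large $i$. Let
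$$y=\lambda_1w+\sum_i(\lambda_{i+1}-\lambda_i)w_i''.$$
Then
$$y-\lambda_sw=\sum_{i\ge s}(\lambda_{i+1}-\lambda_i)w_i''-\sum_{i<s}(\lambda_{i+1}-\lambda_i)w_i',$$
and (3.2) yields
$$\|y-\lambda_sw\|_s\lesssim\sum_i2^{-|i-s|/2}R_i|\lambda_{i+1}-\lambda_i|.$$
Since $R_i\le3\min(\|w\|_i,\|w\|_{i+1})$, we have $R_i|\lambda_{i+1}-\lambda_i|\le3\max(\|w\|_i,\|w\|_{i+1})$. Young's inequality completes the proof. ■

For $\iota\in\{0,1\}$, a vector $\xi\in c_{00}$ gives $\xi^\iota=\sum_\sigma\xi(\sigma)e_{\sigma,\iota}\in X$. Similarly, a functional $h\in c_{00}$ gives $h^\iota\in X^*$.

**Lemma 3.4.** *Fix a window of size $m$, an integer $M\le m$, and $\iota\in\{0,1\}$.*

(1) *If $(h_d)\in\mathcal K_s$, then $\|(h_1+\dots+h_M)^\iota\|\lesssim M^{1/2-1/k}$.*

(2) *Suppose $|\xi|\le\sum_{d\le M}t_{l_d}1_{A_d}$, where $\omega_s(A_d)\le2N_{l_d}$. Suppose also that $|\sum_{d\le M'}h_d(S_v\xi)|\le C_0$ for all $(h_d)\in\mathcal K_s$, $M'\le m$, and $v$. Then $\|\xi^\iota\|\lesssim M^{1/2}+C_0$.*

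**Proof.** (1) The functional $\mathbf w\mapsto\sum_{d\le M}h_d(w_{l_d})$ has norm at most $4M^{1/2}$ for $\|\cdot\|_{s,0}$ and at most one for $\|\cdot\|_{s,1}$. Interpolate, and use the bounded projection of $Z$ onto the window.

(2) By (3.1) and (3.2), $|\xi|_l\lesssim\sum_{d\le M}2^{-|l-l_d|/2}$. Hence $\|\xi\|_{s,1}\lesssim M^{1/2}+C_0$ and $\sum_{l\notin I_s}|\xi|_l\lesssim1$. ■

## 4. Sparsity of Quasi-Greedy Bases

Let $X$ be any space from Section 3. Its ultrapower $X_{\mathcal U}$ is reflexive, and every element has a representative consisting of finitely supported vectors. Let $\mathcal T$ be the closed span of the elements $(e_{\gamma_j})_j$, where $(\gamma_j)$ is any sequence in $\Gamma$. Let
$$\mathcal R=\{\zeta\in X_{\mathcal U}:\lim_j\|\zeta_j\|_\infty=0\}.$$
Elements of $\mathcal R$ are weakly null sequences. Both subspaces are invariant under $D$.

**Lemma 4.1.**

(1) $X_{\mathcal U}=\mathcal T\oplus\mathcal R$, *and the component $\zeta^R$ of $\zeta$ in $\mathcal R$ satisfies $\Phi_n(\zeta^R)\lesssim\Phi_n(\zeta)$.*

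(2) *If $\zeta\in\mathcal R$, then $\Phi_n(\zeta)\asymp\sqrt n\,\|\zeta-\frac12(\log n)D\zeta\|$.*

(3) *The kernel of $D$ on $X_{\mathcal U}$ equals its range.*

**Proof.** (1) Let $T_t$ denote thresholding in the canonical basis. The elements $(T_t\zeta_j)_j$ are uniformly bounded, and lie in $\mathcal T$ by Lemma 2.1. Let $\zeta^T\in\mathcal T$ be a weak cluster point as $t\to0$. Every functional $(e^*_{\gamma_j})_j$ annihilates $\zeta-\zeta^T$, so $\zeta^R=\zeta-\zeta^T$ belongs to $\mathcal R$.

Now consider any decomposition $\zeta=\zeta^T+\zeta^R$ of this kind. Since $\|(I-\Pi_l)Je_\gamma\|\lesssim2^{-l/2}$ uniformly in $\gamma$,
$$\lim_{l\to\infty}\lim_j\|(I-\Pi_l)J\zeta_j^T\|=0.$$
Lemma 3.1 with $A=\emptyset$ shows that $\lim_j\beta_{l'}(\zeta^R_j)\lesssim\|\zeta^R\|$ for every $l'$. Letting $l'\to\infty$ and using (3.2), we get $\lim_j|\zeta_j^R|_l=0$ for each $l$. Thus
$$\lim_j\|\Pi_lJ\zeta_j^R\|=0,\qquad l\ge1.\tag{4.1}$$
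Applying $I-\Pi_l$ and letting $l\to\infty$ gives $\Phi_n(\zeta^R)\lesssim\Phi_n(\zeta)$. The case $n=1$ shows that the sum is direct.

(2) By (4.1), we can approximate $J\zeta_j$, with error tending to zero, by vectors $z_j=(\mathbf y_j,\mathbf w_j)$ supported in finitely many windows, the first of which tends to infinity. In the iterated limit the $z_{j_i}$ occupy disjoint sets of windows. With $\mathbf w=\sum_i\mathbf w_{j_i}$, we then have
$$\Omega\mathbf w=\sum_i\Omega\mathbf w_{j_i}+\sum_i\mathbf w_{j_i}\log(\|\mathbf w\|/\|\mathbf w_{j_i}\|).$$
In the limit the logarithms may be replaced by $\frac12\log n$. (If $\lim_j\|\mathbf w_j\|=0$, the last sum tends to zero either way.) Hence
$$\lim_{j_1}\cdots\lim_{j_n}\Big\|\sum_iz_{j_i}\Big\|_\Omega=\sqrt n\,\lim_j\|z_j-\tfrac12(\log n)Dz_j\|_\Omega.$$

(3) Suppose $\zeta=(y_j,w_j)_j$ and $D\zeta=0$. Subtracting the vectors given by Lemma 3.3, whose norms tend to zero, we may assume $w_j=0$. The same lemma gives a bounded sequence $(y_j',y_j)_j$, which $D$ maps to $\zeta$. ■

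Call a biorthogonal system $(x_n,x_n^*)$ in $X\times X^*$ *admissible* if $(x_n)$ is a quasi-greedy basis of $X$ or $(x_n^*)$ is a quasi-greedy basis of $X^*$. By reflexivity, every quasi-greedy basis of $X$ or $X^*$ arises in this way.

**Proposition 4.2.** *If $(x_n,x_n^*)$ is admissible, then $x=(x_j)_j$ belongs to $\mathcal T$.*

**Proof.** Put $x^*=(x_j^*)_j$ and suppose $x^R\ne0$. Lemmas 2.2 and 4.1 give
$$\Phi_n(x^*)=O(\sqrt n),\qquad\text{and}\qquad\Phi_n(x^*)=o(\sqrt n)\ \text{ if }Dx^R\ne0.\tag{4.2}$$

Let $e=(e_{\gamma_j})_j$ with $\gamma_j\to\infty$. If $l=b_s$ and $n=N_l$, then $\Phi_n(e)\lesssim2^{-l}\sqrt n$ by (3.7). So $\langle x^*,e\rangle=0$ by (2.2) and (4.2). This also holds if $\gamma_j$ is constant for most $j$, because $x^*$ is weakly null. Thus $x^*$ annihilates $\mathcal T$, and $\langle x^*,x^R\rangle=1$.

For $\zeta\in\mathcal R$, apply (2.2) and Lemma 4.1(2) to $\zeta+\frac12(\log n)D\zeta$. This gives
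$$\big|\langle x^*,\zeta\rangle+\tfrac12(\log n)\langle x^*,D\zeta\rangle\big|\lesssim\|\zeta\|\,\Phi_n(x^*)/\sqrt n.\tag{4.3}$$
The right side is bounded, so $x^*$ annihilates $D\mathcal R$. It therefore annihilates the range of $D$, which is also its kernel. Consequently $Dx^R\ne0$. But then (4.2) and (4.3) imply $\langle x^*,x^R\rangle=0$, a contradiction. ■

## 5. Rigidity

We use two kinds of windows.

For $0\le i,r<m$, the *translation window* $(m,i,r)$ has size $m$ and weight one. Its family consists of all tuples
$$h_d=u^*_{d,A_d}+u^*_{d,A_d+r},\qquad1\le d\le m,$$
where $A_d$ is any $d$-set contained in $U=\{\sigma:\sigma\equiv i\pmod m\}$.

A *tree window* of size $m$ is given by a collection of *paths*, together with pairwise disjoint sets $\Delta(c)\subset\mathbf N$ indexed by the paths $c$ of length less than $m$. The empty sequence is a path. A path $(A_1,\dots,A_{d-1})$ is extended by any $d$-set $A_d\subset\Delta(A_1,\dots,A_{d-1})$ with $A_{d-1}<A_d$. The family of the window consists of the tuples $(u^*_{d,A_d})_{d\le m}$ given by paths of length $m$.

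An *infinite tree window* has weight one, and its sets $\Delta(c)$ are distinct progressions of the form $\{\sigma:\sigma\equiv2^{a-1}\pmod{2^a}\}$. Such windows exist in every size, since there are only countably many finite sequences of finite sets.

**Lemma 5.1.** *Let $(A_1,\dots,A_m)$ be a path in a tree window of size $m$. Suppose that either*

(a) $\xi=\sum_d(-1)^du_{d,A_d}$, *or*

(b) $\xi=\sum_du_{d,A_d'}$, *where $A_d'$ is a $d$-set in $\Delta(A_1,\dots,A_{d-1})\setminus A_d$.*

*Then $\|\xi^\iota\|\lesssim m^{1/2}$.*

**Proof.** Let $(B_d)$ be any path of length $m$. Let $d_0$ be the first index with $B_{d_0}\ne A_{d_0}$, or $m+1$ if there is none. The sets $\Delta(c)$ are disjoint, so $u^*_{d,B_d}(S_v\xi)$ vanishes for $d>d_0$ and has modulus at most one for $d=d_0$. For $d<d_0$ it vanishes in case (b). In case (a) it equals $(-1)^d|A_d\cap[1,v]|/|A_d|$, and these numbers alternate in sign with nonincreasing moduli. So Lemma 3.4(2) applies with $C_0=2$. ■

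**Theorem 5.2.** *Suppose the windows defining $X$ include every translation window and an infinite tree window of every size. Let $(x_n,x_n^*)$ be admissible. Then there are $\iota,\iota'\in\{0,1\}$ and $\delta>0$ such that, for every sufficiently large $\sigma\in\mathbf N$, some index $n(\sigma)$ satisfies*
$$|e^*_{\sigma,\iota}(x_{n(\sigma)})|\ge\delta,\qquad|x^*_{n(\sigma)}(e_{\sigma,\iota'})|\ge\delta.\tag{5.1}$$

**Proof.** Let $\Theta_L$ be associated with whichever of the two sequences is assumed quasi-greedy. For $h\in X^*$ and $\xi\in X$, put $Q_L(h,\xi)=h(\Theta_L\xi)$ or $Q_L(h,\xi)=(\Theta_Lh)(\xi)$ accordingly. For bounded sequences put $Q_L[g,z]=\lim_jQ_L(g_j,z_j)$.

*Step 1: A nonzero entry.* By Proposition 4.2, $x=(x_j)$ is a nonzero element of $\mathcal T$, so $x\notin\mathcal R$. Choose $e^*=(e^*_{\gamma_j})$ with $a=\langle e^*,x\rangle\ne0$. Since $x$ is weakly null, $\gamma_j\to\infty$. The number $Q_L[e^*,x]$ equals $a$ or $\psi_L(a)$, and so tends to $a$ as $L\to\infty$.

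Approximate $x$ by a finite combination of sequences of unit vectors. Taking weak limits shows that the constant sequences in this combination may be discarded, at the cost of doubling the error. By Lemma 2.3(1) and (2), if the approximation is close enough, one of the remaining sequences $e$ satisfies $\limsup_L|Q_L[e^*,e]|>0$.

The indices of $e^*$ and $e$ have constant second coordinates $\iota$ and $\iota'$ for most $j$. For sequences of integers $\boldsymbol\sigma,\boldsymbol\rho$ tending to infinity along $\mathcal U$, write
$$e^*_{\boldsymbol\sigma}=(e^*_{\sigma_j,\iota})_j,\qquad e_{\boldsymbol\rho}=(e_{\rho_j,\iota'})_j,\qquad\theta_L(\boldsymbol\sigma,\boldsymbol\rho)=Q_L[e^*_{\boldsymbol\sigma},e_{\boldsymbol\rho}].$$
We have shown that
$$\limsup_{L\to\infty}\ \sup_{\boldsymbol\sigma,\boldsymbol\rho}|\theta_L(\boldsymbol\sigma,\boldsymbol\rho)|>0.\tag{5.2}$$

*Step 2: A test.* Put $M=2\lceil\sqrt L\rceil$. From now on, $o(1)$ denotes a quantity tending to zero as $L\to\infty$, uniformly in all sequences and windows involved.

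Take a window with weight one and size at least $M$. We carry out $M$ stages. At stage $d$ we are given weakly null sequences $g^d$ in $X^*$ and $z^d$ in $X$. Each is a signed sum of at most two coordinate sequences, and they may depend on the earlier stages. We then choose a set $\Lambda_d$ of $N_{l_d}$ indices $j$, one at a time. Each index is taken from a member of $\mathcal U$ depending on the previous choices, and the positions in $\mathbf N$ occurring in $g_j^d$ and $z_j^d$ exceed all positions used before. Put
$$h=\sum_{d\le M}\frac1{t_{l_d}N_{l_d}}\sum_{j\in\Lambda_d}g_j^d,\qquad\xi=\sum_{d\le M}t_{l_d}\sum_{j\in\Lambda_d}z_j^d.$$

For fixed $h',\xi'$ and bounded weakly null $g,z$, Lemma 2.3(3) gives
$$\lim_jQ_L(h'+g_j,\xi'+z_j)=Q_L(h',\xi')+Q_L[g,z].$$
We can therefore choose the indices so that $Q_L(t_{l_0}N_{l_0}h,\ \xi/t_{l_0})$ is within one of
$$\sum_{d\le M}N_{l_d}\,Q_L[2^{-(k+1)d}g^d,2^{-(k-1)d}z^d]=N_{l_0}\sum_{d\le M}\big(Q_L[g^d,z^d]+O(d/L)\big).$$
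The equality uses Lemma 2.3(1). On the other hand,
$$|Q_L(t_{l_0}N_{l_0}h,\ \xi/t_{l_0})|\le KN_{l_0}\|h\|\,\|\xi\|.$$
Consequently,
$$\|h\|\,\|\xi\|\lesssim M^{1-1/k}\quad\Longrightarrow\quad\frac1M\sum_{d\le M}Q_L[g^d,z^d]=o(1).\tag{5.3}$$
In each application below, Lemma 3.4(1) gives $\|h\|\lesssim M^{1/2-1/k}$. So we need only check that $\|\xi\|\lesssim M^{1/2}$.

*Step 3: Translations.* Write $\boldsymbol\sigma\equiv\boldsymbol\rho$ if, for each $m$, we have $\sigma_j\equiv\rho_j\pmod m$ for most $j$. If this fails, it fails for some $m\ge M$. Let $i$ be the residue of most $\sigma_j$ modulo $m$, and use the window $(m,i,0)$ with $g^d=e^*_{\boldsymbol\sigma}$ and $z^d=e_{\boldsymbol\rho}$. The coefficients of $\xi$ vanish on $U$, so Lemma 3.4(2) applies with $C_0=0$. Hence
$$\theta_L(\boldsymbol\sigma,\boldsymbol\rho)=o(1)\qquad\text{if }\boldsymbol\sigma\not\equiv\boldsymbol\rho.\tag{5.4}$$

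Next let $\boldsymbol\sigma\equiv\boldsymbol\rho$ and $r\ge1$. Take $m>\max(M,r)$, let $i$ be the common residue, and use the window $(m,i,r)$ with
$$g^d=e^*_{\boldsymbol\sigma}+e^*_{\boldsymbol\sigma+r},\qquad z^d=e_{\boldsymbol\rho}-e_{\boldsymbol\rho+r}.$$
Regarded as a sequence on $\mathbf N$, $\xi$ satisfies $\xi(\tau)+\xi(\tau+r)=0$ for all $\tau\in U$. The same holds for $S_v\xi$, except at the at most one $\tau\in U$ with $\tau\le v<\tau+r$. Since $|\xi|\le1$, (3.3) bounds the contribution of that point by $2\sum_l|1_{\{\tau\}}|_l\lesssim1$. Thus Lemma 3.4(2) applies with $C_0\lesssim1$.

Expand the conclusion of (5.3) by Lemma 2.3(2). The two mixed terms are $o(1)$ by (5.4), and we obtain
$$\theta_L(\boldsymbol\sigma+r,\boldsymbol\rho+r)=\theta_L(\boldsymbol\sigma,\boldsymbol\rho)+o(1)\qquad\text{if }\boldsymbol\sigma\equiv\boldsymbol\rho,\tag{5.5}$$
uniformly in $r$.

*Step 4: The matrix is nearly scalar.* Use the infinite tree window of size $M$. Suppose that $\boldsymbol\sigma\equiv\boldsymbol\rho$ but $\sigma_j\ne\rho_j$ for most $j$. Having built a path $(A_1,\dots,A_{d-1})$, choose $r_d\ge1$ so that $\sigma_j+r_d$, and hence $\rho_j+r_d$, lies in the progression $\Delta(A_1,\dots,A_{d-1})$ for most $j$. Take
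$$g^d=e^*_{\boldsymbol\sigma+r_d},\qquad z^d=e_{\boldsymbol\rho+r_d},\qquad A_d=\{\sigma_j+r_d:j\in\Lambda_d\}.$$
Lemma 5.1(b) applies to $\xi$. By (5.3) and (5.5), $\theta_L(\boldsymbol\sigma,\boldsymbol\rho)=o(1)$. Together with (5.4), this proves
$$\theta_L(\boldsymbol\sigma,\boldsymbol\rho)=o(1)\qquad\text{if }\sigma_j\ne\rho_j\text{ for most }j.\tag{5.6}$$

Now let $\boldsymbol\sigma,\boldsymbol\rho$ be arbitrary. At stage $d$ let $\boldsymbol\tau^d$ be a translate of $\boldsymbol\sigma$ if $d$ is even, and of $\boldsymbol\rho$ if $d$ is odd, lying in $\Delta(A_1,\dots,A_{d-1})$ for most $j$. Take
$$g^d=e^*_{\boldsymbol\tau^d},\qquad z^d=(-1)^de_{\boldsymbol\tau^d},\qquad A_d=\{\tau_j^d:j\in\Lambda_d\}.$$
Lemma 5.1(a), (5.3), and (5.5) give
$$\theta_L(\boldsymbol\sigma,\boldsymbol\sigma)=\theta_L(\boldsymbol\rho,\boldsymbol\rho)+o(1).\tag{5.7}$$

By (5.2), (5.6), and (5.7), we can fix $L$ and $\delta_1>0$ such that $|\theta_L(\boldsymbol\sigma,\boldsymbol\sigma)|>\delta_1$ for every $\boldsymbol\sigma$. It follows that $|Q_L(e^*_{\sigma,\iota},e_{\sigma,\iota'})|>\delta_1$ for all but finitely many integers $\sigma$. By Lemma 2.1 and the inequality $|\psi_L(a)|\le|a|$, this quantity is at most a sum of boundedly many terms $|e^*_{\sigma,\iota}(x_n)|\,|x_n^*(e_{\sigma,\iota'})|$. One of these terms is bounded below. Both factors are bounded above, so (5.1) follows. ■

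## 6. Proofs of the Main Theorems

Given $p$, choose $k\ge5$ satisfying (3.4). Both spaces use the windows required by Theorem 5.2 and one additional window of each size, all listed in a single sequence. The levels depend only on the sizes, so they are known before the additional weights and families are specified.

We first record a consequence of Theorem 5.2. Fix an admissible system, and suppose (5.1) holds for $\sigma\ge\sigma_0$. Given $\nu\in\mathbf N$, form a bipartite graph by joining $\sigma$ to $n$ when
$$\max\{|e^*_{\sigma,\iota}(x_n)|,\ |x_n^*(e_{\sigma,\iota'})|\}>\nu^{-3}.$$
Apply Lemma 2.1 to the admissible system and to the canonical basis. It shows that all degrees in this graph are bounded by a fixed polynomial in $\nu$.

Call $A\subset[\sigma_0,\infty)$ *$\nu$-scattered* if $|A|\le\nu$ and no two points of $A$ have a common neighbor. For all sufficiently large $\nu$ the following hold.

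(S1) A $\nu$-scattered set with fewer than $\nu$ points can be enlarged, remaining $\nu$-scattered, by a point of any prescribed set with $2^\nu$ elements.

(S2) If $A$ is $\nu$-scattered, the indices $n(\sigma)$, $\sigma\in A$, are distinct. Moreover, $|e^*_{\rho,\iota}(x_{n(\sigma)})|$ and $|x^*_{n(\sigma)}(e_{\rho,\iota'})|$ are at most $\nu^{-3}$ for distinct $\rho,\sigma\in A$.

Indeed, only polynomially many points are excluded in (S1), and (S2) holds because $\sigma$ is joined to $n(\sigma)$.

**Proof of Theorem 1.1.** The additional window of size $m$ is a finite tree window. Put
$$\nu_d=2^{-(k+1)d}N_{l_d},\qquad\nu=\nu_1+\dots+\nu_m.$$
Suppose the finitely many paths $c$ of length $d-1$ have been defined. Assign to them disjoint sets $\Delta(c)$, each with $2^\nu$ elements, to the right of all sets assigned at earlier stages. Put $\omega_s=2^{(k+1)d}$ on these sets. Their $d$-sets are then exactly their subsets with $\nu_d$ elements, and this defines the paths of length $d$. After $m$ stages, extend $\omega_s$ to a nondecreasing function from $\mathbf N$ to $[1,2^{(k+1)m}]$.

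All the weights are nondecreasing. By Proposition 3.2, $X$ has the required geometry and a partially greedy Schauder basis.

Suppose $(x_n^*)$ is a quasi-greedy basis of $X^*$, with biorthogonal sequence $(x_n)$ in $X$. For large $m$, (S1) allows us to choose a path $(A_1,\dots,A_m)$ in the additional window whose union $A$ is $\nu$-scattered. Our choice of weight makes
$$a=(t_{l_d}\nu_d)^{-1}=2^{-(k+1)l_0}$$
independent of $d$. Put
$$h=a\sum_{\sigma\in A}e^*_{\sigma,\iota}=\Big(\sum_du^*_{d,A_d}\Big)^\iota,\qquad\xi=\Big(\sum_d(-1)^du_{d,A_d}\Big)^{\iota'}.$$
By Lemmas 3.4 and 5.1, $\|h\|\,\|\xi\|\lesssim m^{1-1/k}$.

By (5.1) and (S2), $|h(x_{n(\sigma)})|\ge a\delta/2$ for $\sigma\in A$. So (2.1) shows that
$$g=a\sum_{\sigma\in A}\varepsilon_\sigma x^*_{n(\sigma)}$$
satisfies $\|g\|\lesssim\|h\|$ for every choice of signs. Choose the signs so that the diagonal terms of $g(\xi)$ are positive. There are at most $\nu^2$ other terms. Each has modulus at most $\nu^{-3}$, since $at_{l_d}\le1$. Therefore
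$$\delta m-\nu^{-1}\le g(\xi)\lesssim m^{1-1/k},$$
which is false for large $m$. Hence $X^*$ has no quasi-greedy basis.

Finally, in a space with nontrivial type the dual of an almost greedy basis is almost greedy [7, Corollary 5.5]. That proof makes no use of partial sums (see also [1, Theorem 5.7]). Since $X$ is reflexive, the dual basis would span $X^*$. So $X$ has no almost greedy basis. ■

**Proof of Theorem 1.2.** In the additional window of size $m$ take $\mathcal K_s=\emptyset$. Put $l=l_1$ and $\nu=2^{-m}N_l$. Let $\omega_s=2^m$ on $F=[1,2^\nu]$ and $\omega_s=1$ elsewhere. By Proposition 3.2, $X$ has the required geometry and a quasi-greedy Schauder basis.

Let $(x_n)$ be any quasi-greedy basis of $X$, and let $m$ be large. Choose a $\nu$-scattered set $A\subset F$ with $|A|=\nu$. It is a $1$-set, so $\|(u^*_{1,A})^\iota\|\lesssim1$ by (3.3) and (3.7). By (5.1) and (S2), this functional takes a value at least $\delta/(2t_l)$ on $\sum_{\sigma\in A}\varepsilon_\sigma x_{n(\sigma)}$ for suitable signs. Hence (2.1) gives
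$$\Big\|\sum_{\sigma\in A}x_{n(\sigma)}\Big\|\gtrsim1/t_l.$$

Each $n$ has finitely many neighbors, so $n(\sigma)\to\infty$. We can thus choose a $\nu$-scattered set $B$, disjoint from $F$, with $|B|=\nu$ and $n(A)<n(B)$. The vector $\sum_{\sigma\in B}e_{\sigma,\iota'}$ has coefficients of modulus at least $\delta/2$ at the indices in $n(B)$. By (2.1), (3.7), and (3.1),
$$\Big\|\sum_{\sigma\in B}x_{n(\sigma)}\Big\|\lesssim\Big\|\sum_{\sigma\in B}e_{\sigma,\iota'}\Big\|\lesssim2^{-l}\nu^{1/2}+2^l\nu^{1/q}\le2^{1-m/q}/t_l.$$
Since $m$ is arbitrarily large, $(x_n)$ is not conservative. ■
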